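# How Rough Can an Expert Prior Be? A Sharp Threshold for Expected Improvement with a Decaying Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert knowledge can enter Bayesian optimization through a Gaussian process mean whose weight decays over time. For this method, DynMeanBO, the stated guarantee under Expected Improvement (EI) is $O(n^{-(\nu\wedge1)/d})$ up to logarithms, for a Matérn-$\nu$ kernel and exponential decay. The minimax rate $n^{-\nu/d}$ is known for EI with a fixed mean that differs from the objective by an element of the kernel's Hilbert space. We determine how far outside this space a decaying mean may lie. The critical Hölder exponent is $\nu-\operatorname{dist}(\nu,\mathbb Z)$ if $d=1$ or $\nu<1$, and $\nu$ otherwise. Above it, the unmodified algorithm attains the minimax rate, and polynomial decay suffices. Below it, no positive decay schedule gives a uniform guarantee. For $d\ge2$ and noninteger $\nu>1$, we also construct a single instance on which exponential decay fails to converge. A vanishing nugget restores the minimax rate for every bounded prior.

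## 1 Introduction

Bayesian optimization (BO) chooses costly evaluations with the help of a Gaussian process (GP) model (Jones et al., 1998). Its users often have beliefs about where the optimum lies. A method that uses those beliefs should recover when they are wrong.

DynMeanBO (Anonymous, n.d.) places the expert prior in the GP mean, with a weight $\gamma_n$ that decays exponentially. Theorem 1 of that paper asserts the rate $O(n^{-(\nu\wedge1)/d}(\log n)^\beta)$ under EI. This is slower than the minimax rate when $\nu>1$. Its proof also assumes that a bounded prior moves the posterior mean by $O(\gamma_n)$. Interpolation at clustered points can amplify a bounded function arbitrarily, so this step needs a further hypothesis.

In this paper, we identify the smoothness that is needed and obtain the optimal rate under it. We contribute the following:

- We prove the rate $O(n^{-\nu/d})$, without logarithms, for all priors above an explicit Hölder exponent $\alpha_c$. The result covers every $\nu$, $d$ and compact domain, polynomial decay, and approximate maximization of EI.
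- We obtain the same rate for every bounded prior by adding a vanishing nugget.
- We show that $\alpha_c$ is sharp for all $\nu$ and $d$.
- For $d\ge2$ and noninteger $\nu>1$, we show that $1/2$ is the sharp decay exponent at $\alpha_c$. We also give a nonconvergent instance below $\alpha_c$, so the original theorem is false in the noiseless setting without a condition on the prior.

## 2 Background

**Notations.** The search space $\mathcal X$ is a compact subset of a fixed cube $Q\subset\mathbb R^d$. We put
$$r=\nu+d/2,\qquad p=\lfloor\nu\rfloor,\qquad D=\operatorname{dist}(\nu,\mathbb Z).$$
For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, the space $C^\alpha$ consists of functions on $\mathbb R^d$ with bounded derivatives up to order $j$ whose $j$th derivatives are $(\alpha-j)$-Hölder. We write $C^0$ for all bounded functions. Functions on $\mathcal X$ are normed through their extensions. Constants $c,C>0$ may change between occurrences.

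### 2.1 Bayesian Optimization

After $N_0\ge1$ initial points, queries $x_{N_0+1},x_{N_0+2},\dots$ are chosen sequentially. As in Bull (2011), whose setting the original theorem adopts, evaluations are exact and the kernel is fixed. The loss is
$$L_n=\max_{\mathcal X}f-f_n^*,\qquad f_n^*=\max_{i\le n}f(x_i).$$

### 2.2 Gaussian Process

After rescaling inputs and outputs, the Matérn kernel has $k(x,x)=1$ and spectral density proportional to $(1+|\xi|^2)^{-r}$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H=H^r(\mathbb R^d)$, with
$$\langle u,v\rangle=c_0\int(1+|\xi|^2)^r\,\hat u\,\overline{\hat v}\,d\xi .$$
Write $k_x=k(x,\cdot)$ and $\|\cdot\|$ for the RKHS norm. A design $S$ and a nugget $\sigma^2\ge0$ give weights $\mathbf w(x)=(\mathbf K_S+\sigma^2\mathbf I)^{-1}\mathbf k_S(x)$. The predictor and posterior variance are
$$I_Su(x)=\sum_iw_i(x)u(x_i),\qquad s_S^2(x)=\Big\|k_x-\sum_iw_i(x)k_{x_i}\Big\|^2+\sigma^2|\mathbf w(x)|^2. \tag{1}$$
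Hence $|u-I_Su|\le\|u\|s_S$ for $u\in\mathcal H$. When $\sigma=0$, repeated points are discarded, and $I_S$ acts on $\mathcal H$ as the orthogonal projection onto $\operatorname{span}\{k_x:x\in S\}$. A subscript $t$ refers to the first $t$ queries and the nugget $\sigma_t^2$.

### 2.3 Acquisition Function

Let $Z$ be standard normal, with distribution function $\Phi$, and let $\Psi(z)=\mathbb E(z+Z)_+$. With $\mu_t$ the posterior mean,
$$\mathrm{EI}_t(x)=\mathbb E\big(\mu_t(x)-f_t^*+s_t(x)Z\big)_+ .$$
This equals $s_t\Psi((\mu_t-f_t^*)/s_t)$ when $s_t>0$, and is nondecreasing in both $\mu_t$ and $s_t$.

## 3 Related Work

Several methods attach an expert prior to the acquisition function. $\pi$BO (Hvarfner et al., 2022) and HapBO (Giroux et al., 2026) multiply EI by a prior-dependent factor and preserve its classical rate. Their priors do not pass through the interpolation operator, so the difficulty studied here does not arise.

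For standard EI, Bull (2011) proved the exponent $(\nu\wedge1)/d$ and identified $n^{-\nu/d}$ as the minimax rate. The closest result to ours is that of Vazquez & Petit (2026), who proved that EI attains this rate for every $\nu$. They allow a fixed continuous mean $m$ with $f-m\in\mathcal H$. Their argument adapts directly to a decaying mean in $\mathcal H$, and our Lemma 1 is such an adaptation. Our contribution concerns priors outside $\mathcal H$. Yarotsky (2013) constructed inconsistent EI runs for analytic kernels, whereas ours use Matérn kernels and objectives in the RKHS.

Interpolation outside the RKHS has been studied by Narcowich et al. (2006) and Ehring et al. (2025), among others. The standard estimates depend on the mesh ratio, which EI does not control. Mesh-independent bounds are known for univariate splines (Shadrin, 2001). We draw on two other ideas. One is Whitney extension with a linear count of the relevant cubes, as in Fefferman & Klartag (2009). The other is weighted positivity, used for fractional Laplacians by Eilertsen (2000) and for polyharmonic equations in arbitrary domains by Mayboroda & Maz'ya (2014).

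## 4 Methodology

Section 4.1 specifies the priors, Section 4.2 recalls the algorithm, and Section 4.3 states the results.

### 4.1 Expert Priors of Limited Smoothness

DynMeanBO converts an expert density $\pi$ into $g=m_{\rm prior}=A\pi+B$. Let $\mu_0$ be the baseline mean. For fixed $R,G>0$, we assume
$$\|f\|\le R,\qquad\|\mu_0\|\le R,\qquad\|g\|_{C^\alpha}\le G. \tag{2}$$
No relation between $f$ and $g$ is assumed. The critical exponent is
$$\alpha_c=\begin{cases}\nu-D,&d=1\text{ or }\nu<1,\\ \nu,&\text{otherwise.}\end{cases}$$

| $\nu$ | $1/2$ | $3/4$ | $1$ | $3/2$ | $5/2$ |
|---|---|---|---|---|---|
| $\alpha_c$ for $d=1$ | $0$ | $1/2$ | $1$ | $1$ | $2$ |
| $\alpha_c$ for $d\ge2$ | $0$ | $1/2$ | $1$ | $3/2$ | $5/2$ |

By comparison, Hölder smoothness guarantees membership in the RKHS only from about $\nu+d/2$ onward.

### 4.2 Expected Improvement with a Decaying Mean

For a schedule $\gamma_t\in(0,1]$, the prior and posterior means are
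$$m_t=\gamma_tg+(1-\gamma_t)\mu_0,\qquad\mu_t=m_t+I_t(f-m_t).$$
The next query satisfies $\mathrm{EI}_t(x_{t+1})\ge\eta\sup_{\mathcal X}\mathrm{EI}_t$ for a fixed $\eta\in(0,1]$. The original noiseless algorithm has $\eta=1$, $\sigma_t=0$ and $\gamma_t=e^{-\lambda(t-N_0)}$.

### 4.3 Theoretical Analysis

Appendix A collects standard facts, and Appendices B–D contain the proofs.

**Convergence above the threshold.**

**Theorem 1 (Minimax rate).** *Assume (2) with $\alpha\ne r$, and one of the following:*

- *(a) $\alpha\ge\nu$, $\sigma_t=0$ and $\kappa=(r-\alpha)_+/d$;*
- *(b) $\alpha_c<\alpha<\nu$, $\sigma_t=0$ and $\kappa=1+\nu/d$;*
- *(c) $\alpha\ge0$, $\sigma_t=t^{-\nu/d}$ and $\kappa=(r-\alpha)_+/d$.*

*Let $n\ge\max(2N_0,4)$, and suppose $\gamma_t\le\Gamma t^{-\kappa}$ for $n/2\le t<n$. Then every run satisfies*
$$L_n\le Cn^{-\nu/d},$$
*where $C$ depends only on $\nu,d,Q,\alpha,R,G,\Gamma,\eta$.*

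The exponential schedule meets the decay condition for every $\lambda>0$. So the original algorithm has loss $O(n^{-\nu/d})$ whenever $\alpha>\alpha_c$; if $\alpha=r$, use a slightly smaller exponent. In case (a), $\gamma_t=t^{-1/2}$ is always fast enough. Case (c) includes discontinuous priors, such as a uniform density on a box.

The bound holds for every run, hence also in expectation over a random initial design. When $\mathcal X$ has nonempty interior, no strategy has worst-case expected loss $o(n^{-\nu/d})$ on the RKHS ball (Bull, 2011, Theorem 1).

**Sharpness.** The next two results take $\mu_0=0$, $\sigma_t=0$ and $\eta=1$.

**Theorem 2 (Sharpness of the exponents).**

*(a) Let $0\le\alpha<\alpha_c$. There are $N_0$ and $c>0$ with the following property. For every positive schedule and every $n\ge N_0$, some finite $\mathcal X\subset Q$, initial design of size $N_0$, and $f,g$ satisfying (2) give $L_n\ge c$.*

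*(b) Let $d\ge2$, let $\nu>1$ be noninteger, and let $\alpha=\nu$. There are $c,C>0$ with the following property. If $n$ is large and $\gamma_t\ge C\sqrt{(\log n)/n}$ for $n/4\le t<n$, then some instance satisfying (2), with $N_0\le n/2$, gives $L_n\ge c$.*

**Failure on a fixed instance.** The instances in Theorem 2 depend on $n$. In the next result, the algorithm's own queries keep amplifying the prior faster than its weight decays.

**Theorem 3 (Nonconvergence).** *Let $d\ge2$, let $\nu>1$ be noninteger, and let $0\le\alpha<\nu$. Fix a schedule with $e^{-\lambda t}\le\gamma_t\le1$ for some $\lambda>0$. There are a compact $\mathcal X\subset Q$ with nonempty interior, an objective with $\|f\|\le R$, a prior $g\in C^\alpha$, an initial design of $p+3$ points, and a tie-breaking order for which $L_n=L_{N_0}>0$ for all $n\ge N_0$.*

## 5 Conclusion

With exact interpolation, a decaying expert mean is uniformly safe above the Hölder exponent $\alpha_c$, where EI keeps the minimax rate. Below $\alpha_c$, faster decay cannot give such a guarantee, but a vanishing nugget can.

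Our counterexamples use specially constructed compact domains, and we do not know whether the threshold is lower on boxes. Also open are the endpoint $\alpha=\alpha_c$ when $\alpha_c<\nu$, and the best decay exponents outside Theorem 2(b). Noisy observations and estimated hyperparameters are not treated.

## References

Anonymous. Incorporating expert priors into Bayesian optimization via dynamic mean decay. Manuscript under review, n.d.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

T. Ehring, M.-P. Vogel, and B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.

S. Eilertsen. On weighted positivity and the Wiener regularity of a boundary point for the fractional Laplacian. *Ark. Mat.*, 38, 2000.

C. Fefferman and B. Klartag. Fitting a $C^m$-smooth function to data I. *Ann. of Math.*, 169, 2009.

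J.-S. Giroux, R. Guay Hottin, and M. Bonizzato. HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural language priors. arXiv:2611.25100, 2026.

C. Hvarfner, D. Stoll, A. Souza, M. Lindauer, F. Hutter, and L. Nardi. $\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian optimization. *ICLR*, 2022.

D. R. Jones, M. Schonlau, and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 13, 1998.

S. Mayboroda and V. Maz'ya. Regularity of solutions to the polyharmonic equation in general domains. *Invent. Math.*, 196, 2014.

F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24, 2006.

A. Yu. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. *Acta Math.*, 187, 2001.

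E. Vazquez and S. Petit. Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv:2607.29245, 2026.

Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 13, 1993.

D. Yafaev. Sharp constants in the Hardy–Rellich inequalities. *J. Funct. Anal.*, 168, 1999.

D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56, 2013.

## A Standard Facts

**Regularity.** The space $\mathcal H$ embeds in $C^\beta$ for $\beta<\nu$, and in $C^\nu$ if $\nu\notin\mathbb Z$. The $\mathcal H$-valued map $x\mapsto k_x$ has the same regularity. The kernel itself lies in $C^\beta$ for all $\beta<2\nu$. Off the diagonal it is smooth, and each derivative blows up at most polynomially at the diagonal and decays exponentially at infinity. In $\partial_ik_a$, the derivative acts on $a$.

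**Atoms.** Put $\bar r=\lfloor r\rfloor+1$. For $0<h\le C$, an *$h$-atom* is a smooth function supported in a ball of radius $h$ whose derivatives of each order $j\le\bar r$ are bounded by $h^{\nu-j}$. By scaling, atoms have RKHS norm at most $C$. Testing against an atom gives $s_S(x)\ge c\operatorname{dist}(x,S)^\nu$ on $Q$.

**Cutoffs.** We fix a smooth $\chi$ equal to one on $B(0,1)$ and supported in $B(0,2)$, and put $\chi_h=\chi(\cdot/h)$.

**Grids.** A regular grid of mesh $h$ in $Q$ has $\sup_Qs_S\le Ch^\nu$ at zero nugget (Wu & Schaback, 1993). So for each $M\ge1$, some subspace of dimension at most $M$ is within $CM^{-\nu/d}$ of every $k_x$, $x\in Q$.

**Gaussian tails.** For $z\ge0$ we have $\Psi(-z)\le e^{-z^2/2}$, and $\log\Psi(-z)\sim-z^2/2$ as $z\to\infty$. For all $z$, $|(\log\Psi)'(z)|\le C(1+|z|)$.

## B Proof of Theorem 1

### B.1 From Prediction Error to Loss

The first lemma adds a nugget and an additive error to the argument of Vazquez & Petit (2026), which builds on Bull (2011).

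**Lemma 1.** *Let $n\ge\max(2N_0,4)$. Suppose that $\sigma_t\le t^{-\nu/d}$ and $|\mu_t-f|\le R's_t+\varepsilon$ on $\mathcal X$ for $n/2\le t<n$. Then $L_n\le C(n^{-\nu/d}+\varepsilon)$, where $C$ may depend on $R'$.*

*Proof.* Choose any $\ell=\lceil n/4\rceil$ times $t\in[n/2,n)$. Let $\mathbf K$ be the kernel matrix of the corresponding points $x_{t+1}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The grid bound gives $\sum_{i>M}\lambda_i\le C\ell M^{-2\nu/d}$. Taking $M=\lfloor i/2\rfloor$, and using $\lambda_1\le\ell$, we get $\lambda_i\le C\ell\,i^{-1-2\nu/d}$.

Deleting observations and enlarging the nugget both increase the variance. Thus, over the chosen times,
$$\prod_ts_t^2(x_{t+1})\le\det(\mathbf K+\ell^{-2\nu/d}\mathbf I)\le(C\ell)^\ell(\ell!)^{-1-2\nu/d}\le(C\ell^{-2\nu/d})^\ell .$$
So all but at most $\ell-1$ times in $[n/2,n)$ have $s_t(x_{t+1})\le Cn^{-\nu/d}$. This leaves at least $n/8$ such times.

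Restricting the expectation in EI to $Z\ge R'$ gives $\sup\mathrm{EI}_t\ge\Phi(-R')(L_t-\varepsilon)$. Also
$$\mathrm{EI}_t(x_{t+1})\le L_t-L_{t+1}+(R'+1)s_t(x_{t+1})+\varepsilon .$$
With $q=\eta\Phi(-R')$, it follows that
$$L_{t+1}\le(1-q)L_t+(R'+1)s_t(x_{t+1})+2\varepsilon.$$
Use this at the times just found, and $L_{t+1}\le L_t\le2R$ at the others. Then $L_n\le2R(1-q)^{n/8}+C(n^{-\nu/d}+\varepsilon)/q$. ∎

### B.2 Priors with $\alpha\ge\nu$

We first describe a decomposition that is used twice. Let $Y\subset Q$ have $n$ points, and let $0<\alpha<r$. Take $\varphi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Put $\varphi_{j,i}=\varphi(2^j\cdot-i)$, and let $Q_{j,i}$ be the closed cube of half-side $2^{-j}$ centered at $2^{-j}i$.

For each cube meeting $Y$, choose a polynomial $P_{j,i}$ of degree at most $\bar r$ with $|g-P_{j,i}|\le C2^{-j\alpha}$ on the doubled cube. Telescoping gives, on $Y$,
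$$g=\sum_i\varphi_{0,i}P_{0,i}+\sum_{j\ge0}\sum_{i,i'}\varphi_{j,i}\varphi_{j+1,i'}(P_{j+1,i'}-P_{j,i}), \tag{3}$$
where the inner sum runs over pairs with $Q_{j,i}\cap Q_{j+1,i'}\cap Y\ne\emptyset$.

The first sum has norm at most $C$. Level $j$ has at most $C\min(n,2^{jd})$ terms, and their supports have bounded overlap. By equivalence of norms on polynomials, each term is $C2^{-j(\alpha-\nu)}$ times an atom of radius comparable to $2^{-j}$.

**Lemma 2.** *If $\nu\le\alpha<r$, some $v\in\mathcal H$ equals $g$ on $Y$ and has $\|v\|\le Cn^{(r-\alpha)/d}$.*

*Proof.* Choose nested sets $Y_0\subset Y_1\subset\cdots$, with $Y_j$ a maximal $2^{-j}$-separated subset of $Y$. Let $P_{j,i}$ be the Taylor polynomial of $g$, of degree $\lceil\alpha\rceil-1$, at a point of $Y_j$ nearest to $2^{-j}i$. Let $v$ be the right side of (3), and let $n_j$ count its nonzero terms at level $j$.

A nonzero term involves distinct $y,y'\in Y_{j+1}$ within $C2^{-j}$ of its support. Let $j'\le j+1$ be the first level containing both. Then $2^{-j'}\le|y-y'|\le C2^{-j}$, so $|j-j'|\le C$. Charge the term to one of $y,y'$ that first appears at level $j'$. Each point is charged at most $C$ times, and so $\sum_jn_j\le Cn$.

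Let $v_j$ be the sum at level $j$. Put $\omega_j=z_j^{-r}+z_j^{\bar r-r}$, where $z_j=4^{-j}(1+|\xi|^2)$. Since $\sum_j\omega_j^{-1}\le C$, Cauchy–Schwarz at each frequency gives
$$\Big\|\sum_jv_j\Big\|^2\le C\sum_j\Big(4^{jr}\|v_j\|_{L^2}^2+4^{j(r-\bar r)}\|v_j\|_{H^{\bar r}}^2\Big)\le C\sum_jn_j4^{-j(\alpha-\nu)} .$$
Use $n_j\le C2^{jd}$ when $2^{jd}\le n$, and $\sum_j n_j\le Cn$ for the remaining levels. The sum is at most $Cn^{1-2(\alpha-\nu)/d}=Cn^{2(r-\alpha)/d}$. ∎

### B.3 Priors with $\alpha_c<\alpha<\nu$

In this range $\nu\notin\mathbb Z$, and either $d=1$ or $p=0$. The RKHS norm of $I_Yg$ can now be arbitrarily large for fixed $n$. We show that its supremum norm is nevertheless $O(n)$.

Put $[u,v]=c_0\int|\xi|^{2r}\hat u\overline{\hat v}$ and $[u]=[u,u]^{1/2}$. Let $\mathcal H_0\subset\mathcal H$ consist of the functions whose derivatives of order at most $p$ vanish at $0$. The space $C_c^\infty(\mathbb R^d\setminus\{0\})$ is dense in $\mathcal H_0$, because an element of $H^{-r}$ supported at $0$ is a combination of point derivatives of order at most $p$.

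**Lemma 3.** *Let $\psi\in C_c^\infty$ and $0<h\le C$. If $u\in\mathcal H$ and $|\partial^\beta u(0)|\le Mh^{\nu-|\beta|}$ for $|\beta|\le p$, then $\|\psi(\cdot/h)u\|\le C_\psi([u]+M)$. If $u\in\mathcal H_0$, then $|u(y)|\le C[u]\,|y|^\nu$ for all $y$.*

*Proof.* The map $u\mapsto h^{-\nu}u(h\cdot)$ preserves $[u]$, and its inverse is uniformly bounded on $\mathcal H$ for $h\le C$. So take $h=1$.

Split $u=u_{\rm lo}+u_{\rm hi}$ at frequency $|\xi|=1$. Then $\|u_{\rm hi}\|\le C[u]$. Since $p+1>\nu$, Cauchy–Schwarz bounds every derivative of $u_{\rm lo}$ of order at least $p+1$ by $C[u]$. Its lower derivatives at $0$ are at most $M+C[u]$. Taylor's formula now bounds $u_{\rm lo}$ and its derivatives on $\operatorname{supp}\psi$, which proves the first claim. For the second, rescale by $|y|$ and use the case $h=1$, $M=0$. ∎

**Lemma 4.** *Let $0<\theta<D$. Every real $w\in C_c^\infty(\mathbb R^d\setminus\{0\})$ satisfies $[\,|y|^{-\theta}w,|y|^\theta w\,]\ge c[w]^2$.*

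*Proof.* Expand $w$ in orthonormal spherical harmonics. For a component $w_l(\rho)$ of degree $l$, put $W(\zeta)=\int_0^\infty w_l(\rho)\rho^{-\nu-i\zeta}\,d\rho/\rho$. The classical Mellin diagonalization (see Yafaev, 1999) states that $[w]^2$ is a positive constant times the sum, over components, of $\int_{\mathbb R}\Lambda_l(\tau)|W(\tau)|^2d\tau$. Here
$$\Lambda_l(\zeta)=\frac{\Gamma(\frac{l+\nu+d+i\zeta}2)\,\Gamma(\frac{l+\nu+d-i\zeta}2)}{\Gamma(\frac{l-\nu+i\zeta}2)\,\Gamma(\frac{l-\nu-i\zeta}2)},$$
with $\Gamma(\cdot)$ the gamma function. For $d=1$ only $l=0,1$ occur.

Multiplying $w$ by $|y|^{\pm\theta}$ replaces $W(\tau)$ by $W(\tau\pm i\theta)$. The function $W$ is entire and decays rapidly on horizontal strips, while $\Lambda_l$ is holomorphic with polynomial growth on $|\operatorname{Im}\zeta|\le\theta$. Polarizing and shifting the contour therefore gives the same formula for $[|y|^{-\theta}w,|y|^\theta w]$, with $\Lambda_l(\tau+i\theta)$ in place of $\Lambda_l(\tau)$. It suffices to prove
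$$\operatorname{Re}\Lambda_l(\tau+i\theta)\ge c\Lambda_l(\tau)$$
uniformly in $l$ and $\tau$. By symmetry, take $\tau\ge0$, and put $\zeta=\tau+i\theta$.

The product formula for the gamma function gives
$$\frac{\Lambda_l(\zeta)}{\Lambda_l(0)}=\prod_{j\ge0}\frac{1+\zeta^2/a_j^2}{1+\zeta^2/b_j^2},\qquad a_j=l-\nu+2j,\quad b_j=l+\nu+d+2j,$$
where $b_j>|a_j|\ge D>\theta$. For real $a\ne0$,
$$1-\frac{\theta^2}{a^2}\le\frac{|a^2+\zeta^2|}{a^2+\tau^2}\le1+\frac{\theta^2}{a^2}.$$
Since $\sum_ja_j^{-2}\le\sum_{i\in\mathbb Z}(i-\nu)^{-2}<\infty$, we obtain $|\Lambda_l(\zeta)|\ge c\Lambda_l(\tau)$.

For $|a|>\theta$, the argument of $a^2+\zeta^2$ lies in $[0,\pi/2)$ and is nonincreasing in $|a|$. Hence
$$0\le\arg\Lambda_l(\zeta)\le\Theta(\tau):=\sum_{j\in\mathbb Z}\arg(a_j^2+\zeta^2).$$
The sine product gives
$$\prod_{j\in\mathbb Z}\Big(1+\frac{\zeta^2}{a_j^2}\Big)=\frac{\cosh\pi\zeta-\cos\pi a_0}{1-\cos\pi a_0}.$$
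As $|\cos\pi a_0|=\cos\pi D$, the numerator has real part at least $(\cos\pi\theta-\cos\pi D)\cosh\pi\tau>0$. Its modulus is at most $2\cosh\pi\tau$. The function $\Theta$ is continuous and $\Theta(0)=0$, so it is the principal argument of this numerator. Thus $\Theta<\pi/2$ and $\cos\Theta\ge(\cos\pi\theta-\cos\pi D)/2$, which finishes the proof. ∎

**Lemma 5.** *Let $0<\theta<D$. If an $h$-atom $a$ is supported in a ball of radius $h$ containing at least $p+1$ points of $Y$, then $\|I_Ya\|_\infty\le Ch^\theta$, with $C$ independent of $Y$.*

*Proof.* Center the ball at $0$, and put $v=I_Ya$, so that $\|v\|\le C$. The function $v-a$ is bounded in $C^\nu$ and has $p+1$ zeros in the ball. By Rolle's theorem if $d=1$, and directly if $p=0$, we get $|\partial^\beta v(0)|\le Ch^{\nu-|\beta|}$ for $|\beta|\le p$. By Lemma 3 and Taylor's formula, $F=\chi_hv$ satisfies $\|F\|\le C$ and $\|F\|_\infty\le Ch^\nu$.

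Let $V=\{u\in\mathcal H_0:u|_Y=0\}$, with orthogonal projection $P_V$. Then $F-v\in V$ and $v\perp V$, so
$$F(x)-v(x)=\langle F,P_Vk_x\rangle .$$
Let $V_\epsilon\subset V$ consist of the functions that also vanish on $B(0,\epsilon)$. Their union is dense in $V$: approximate by functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$ and correct the finitely many values on $Y$. It therefore suffices to prove $|\langle F,u\rangle|\le Ch^\theta$ for $u=P_{V_\epsilon}k_x$, uniformly in $\epsilon$ and $x\ne0$.

*A weighted bound on $u$.* We have $u(x)=\|u\|^2\le1$. Lemma 3 gives $u(x)\le C|x|^\nu\|u\|$, and hence $u(x)\le C|x|^{2\nu}$. Since $\tilde u=|y|^{-2\theta}u$ lies in $V_\epsilon$,
$$\langle u,\tilde u\rangle=|x|^{-2\theta}u(x)\le C.$$
The symbols of $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$ differ by at most $C(1+|\xi|^2)^{r-1}$. So $[u,\tilde u]\le C+C\|\tilde u\|_{H^{r-2}}$.

For dyadic $\rho\le1$, Lemma 3 shows that $(\chi_\rho-\chi_{\rho/2})\tilde u$ has RKHS norm at most $C\rho^{-2\theta}$ and $L^2$ norm at most $C\rho^{r-2\theta}$. By interpolation, its $H^{r-2}$ norm is at most $C\rho^{\min(2,r)-2\theta}$. This is summable, because $2\theta<\min(1,\nu+\frac12)$. Also $\|(1-\chi)\tilde u\|\le C$. Hence $[u,\tilde u]\le C$.

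Approximate $u$ in $\mathcal H$ by test functions vanishing on $B(0,\epsilon/2)$. Lemma 4 then applies to $w=|y|^{-\theta}u$ and gives $[w]\le C$.

*Pairing with $F$.* Apply Lemma 3 to $w$. This gives $|u(y)|\le C|y|^{\nu+\theta}$ and $\|(\chi_\rho-\chi_{\rho/2})u\|\le C\rho^\theta$. Summing over $\rho=4h,2h,h,\dots$ yields $\|\chi_{4h}u\|\le Ch^\theta$. Away from the origin, the convolution kernel of $(1-\Delta)^r$ is $O(|y|^{-d-2r})$. Therefore
$$|\langle F,(1-\chi_{4h})u\rangle|\le Ch^{\nu+d}\int_{|y|\ge4h}|y|^{-d-2r+\nu+\theta}\,dy\le Ch^\theta .$$
Adding the two parts proves the claim. ∎

**Lemma 6.** *If $\alpha_c<\alpha<\nu$, then $\|I_Yg\|_\infty\le Cn$ for every $n$-point set $Y\subset Q$.*

*Proof.* Note that $p<\alpha<p+1$. In (3), let $P_{j,i}$ be the polynomial of degree at most $p$ interpolating $g$ at $p+1$ distinct points of $Q_{j,i}$. If the cube has at most $p$ points of $Y$, include all of them among these nodes. The required error bound holds by Rolle's theorem, or directly if $p=0$.

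A term of (3) then vanishes on $Y$ unless one of its two cubes contains $p+1$ points of $Y$. Apply Lemma 5 to the remaining terms, with $\nu-\alpha<\theta<D$:
$$\|I_Yg\|_\infty\le C+Cn\sum_{j\ge0}2^{-j(\alpha-\nu+\theta)}\le Cn. \qquad ∎$$

### B.4 Completion of the Proof

The definition of $\mu_t$ gives
$$|\mu_t-f|\le2Rs_t+\gamma_t|g-I_tg|.$$
By Lemma 1, it suffices to bound the last term by $Cs_t+Ct^{-\nu/d}$. If $\alpha>r$, a cutoff of $g$ lies in $\mathcal H$ and the bound is immediate. Assume $\alpha<r$.

(a) Apply Lemma 2 to $\{x_1,\dots,x_t,x\}$. This gives $|g-I_tg|(x)\le Ct^\kappa s_t(x)$.

(b) Lemma 6 gives $\gamma_t|g-I_tg|\le C\gamma_tt\le Ct^{-\nu/d}$.

(c) Put $h=t^{-1/d}$. Cut $g$ off outside a neighborhood of $Q$, and apply a smooth frequency cutoff at $1/h$. This gives $g_h$ with $\|g_h\|\le Ch^{\alpha-r}$ and $|g-g_h|\le Ch^\alpha$ on $Q$. For $\alpha=0$, take $g_h=0$. By (1), $\sum_i|w_i|\le\sqrt t\,s_t/\sigma_t$. Hence
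$$|g-I_tg|\le Ch^{\alpha-r}s_t+Ch^\alpha\big(1+\sqrt t\,s_t/\sigma_t\big)\le Ct^\kappa\big(s_t+t^{-r/d}\big).$$
Multiplying by $\gamma_t\le\Gamma t^{-\kappa}$ in (a) and (c) completes the proof. ∎

## C Proof of Theorem 2

In both parts, $f$ is a fixed positive bump around a point $x^*$, with $\|f\|\le R$, that vanishes on the rest of $\mathcal X$. Until $x^*$ is queried, $f_t^*=0$ and $\mu_t=\gamma_t(g-I_tg)$. We make $I_tg(x^*)$ so large that EI prefers other points, called decoys. On a finite domain, every $g$ has the form $A\pi+B$.

### C.1 Part (a)

**The cluster.** Fix an interior point $a$ of $Q$. Put $y_i=a+i\delta e_1$ for $0\le i\le\ell$, and
$$w_\delta=\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell ik_{y_i}.$$
We choose $\ell$, a normalizer $b_\delta$ and a limit $w$ in two cases.

*Case 1: $d=1$, or $\nu<1$, or $\nu\in\mathbb Z$.* Take $\ell=\lceil\nu-\frac12\rceil$, which is at least one because $\alpha_c>0$. Then $\alpha_c=2\min(\ell,\nu)-\ell$ and $2\ell-1<2\nu$. Put $b_\delta=\delta^\ell$ and $w=\partial_1^\ell k_a$. We have $\|w_\delta\|=O(\delta^\beta)$ for every $\beta<\min(\ell,\nu)$.

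*Case 2: $d\ge2$ and $\nu>1$ is noninteger.* Take $\ell=p+1$ and $0<\theta<\min(D,\nu-\alpha)$. Put $b_\delta=\delta^{\nu+\theta}$ and $w=\partial_2k_a$, and lift $y_\ell$ by $b_\delta e_2$. Then $\|w_\delta\|\le C\delta^\nu$. Let $w_\delta^0$ denote the difference before the lift. Since $\min(p+1,2\nu-p)=\nu+D$, the regularity of $k$ gives
$$\max_{|\beta|\le p}\|\partial^\beta w_\delta^0\|_\infty=O(\delta^{\nu+\theta'})\quad\text{for every }\theta'<D. \tag{4}$$

In both cases, $w_\delta/b_\delta\to w$ uniformly with all derivatives of order below $\ell$, and $\delta^\alpha b_\delta/\|w_\delta\|^2\to\infty$. Let $g$ be a bump of radius $\delta/2$ and height $\pm c\delta^\alpha$ at $y_\ell$. It satisfies (2) for small $c$.

**The decoys and $x^*$.** Take distinct points $q_1,q_2,\dots$ in a closed ball in $Q$ that misses $a$. For a set $T$ of decoys, let $P_T$ project onto the closed span of $\{\partial_1^ik_a:i<\ell\}$ and $\{k_q:q\in T\}$. Write $P_\infty$ when $T$ contains all decoys. Choose $\tilde w\in C_c^\infty$ that agrees with $w$ on the ball, and to order $\ell-1$ at $a$. Put $u_T=w-P_T\tilde w$.

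Near $a$, the continuous function $u_\infty$ is a smooth function plus the convolution of $k$ with a nonzero distribution supported at $a$. That convolution is not smooth at $a$. If it were, it would be a Schwartz function, whereas its Fourier transform has the modulus of a nonzero polynomial times $(1+|\xi|^2)^{-r}$. So some $x^*\ne a$ near $a$ has $|u_\infty(x^*)|=4\varepsilon>0$. Give $g$ the sign of $u_\infty(x^*)$.

Choose $i_0$ such that $\|(P_\infty-P_T)\tilde w\|\le\varepsilon$ whenever $T\supset\{q_1,\dots,q_{i_0}\}$. For such $T$ and each decoy $q$,
$$|u_T(x^*)|\ge3\varepsilon,\qquad|u_T(q)|=|\langle(P_\infty-P_T)\tilde w,k_q\rangle|\le\varepsilon\|k_q-P_Tk_q\|. \tag{5}$$
The initial design consists of the cluster and $q_1,\dots,q_{i_0}$. The domain adds $x^*$ and $n$ more decoys. Neither $N_0$ nor $f$ depends on $n$ or the schedule.

**The run.** Let the current design $S$ consist of the cluster and a set $T$ of decoys. Put $S'=S\setminus\{y_\ell\}$ and $U=(w_\delta-I_{S'}w_\delta)/b_\delta$. The rank-one update formulas give
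$$I_Sg=\frac{g(y_\ell)}{b_\delta\|U\|^2}\,U=:\pm MU,\qquad s_S^2=s_{S'}^2-\frac{U^2}{\|U\|^2}. \tag{6}$$
Here $M\ge c\delta^\alpha b_\delta/\|w_\delta\|^2\to\infty$.

In the divided-difference basis, the Gram system defining $I_{S'}(w_\delta/b_\delta)$ converges to the nonsingular system defining $P_T\tilde w$. Thus $U\to u_T$ pointwise, and $s_{S'}(q)\to\|k_q-P_Tk_q\|>0$ at each unobserved decoy $q$. Combine (5), (6) and $\|U\|\ge|U(x^*)|$. For small $\delta$, they show that $s_S(q)$ is bounded below and $|U(q)|\le2\varepsilon s_S(q)$. Therefore
$$\mathrm{EI}_t(q)\ge s_S(q)\,\Psi(-2\varepsilon\gamma_tM)>\Psi(-\tfrac52\varepsilon\gamma_tM)\ge\mathrm{EI}_t(x^*)$$
for small $\delta$. Only finitely many pairs $(t,T)$ can occur before time $n$, so one $\delta$ serves for all of them. Hence $L_n=f(x^*)$. ∎

### C.2 Part (b)

Fix a segment $\Sigma$ parallel to $e_1$ in the interior of $Q$, and a point $x^*$ displaced from it in the direction $e_2$. Put $J=\lfloor n/(2p+4)\rfloor$. On $\Sigma$, place anchors $a_1,\dots,a_J$ and $n$ decoys, mutually at least $c/n$ apart. The functions $v_j=\partial_2k_{a_j}$ vanish on the line through $\Sigma$ and satisfy $v_j(x^*)\ge c$.

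At each anchor, place the cluster of Case 2, but with lift $\epsilon\delta^\nu$, where $\epsilon=c_2J^{-1/2}$. These clusters form the initial design, so $n/4\le N_0\le n/2$. Let $g$ be a sum of bumps of radius $\delta/2$ and height $c_3\delta^\nu$ at the lifted points. It satisfies (2) for small $c_3$. We let $\delta\to0$ with $n$ fixed.

Let $w_j$ and $w_j^0$ be the lifted and unlifted differences at $a_j$, and put $\xi_j=w_j^0/\delta^\nu$. The norms $\|\xi_j\|$ are equal and lie in $[c,C]$, the lower bound coming from an atom. Moreover $\langle\xi_i,v_j\rangle=0$, and $\langle\xi_i,\xi_j\rangle=O(\delta^{2(p+1-\nu)})$ for $i\ne j$.

Let $P$ project onto the kernel sections at the observed points of the line. Then $Pv_j=0$. Also $P\xi_j\to0$, by (4) and the divided-difference argument above. Hence
$$h_j:=(w_j-Pw_j)/\delta^\nu=\xi_j+\epsilon v_j+o(1)\quad\text{in }\mathcal H .$$
The interpolant is $I_tg=\sum_j\beta_jh_j$, with $\langle I_tg,h_j\rangle=c_3$ for every $j$. The Gram matrix of the $h_j$ is $\|\xi_1\|^2\mathbf I$ plus a matrix with absolute row sums at most $Cc_2^2+o(1)$. For small $c_2$, a Neumann series gives $c\le\beta_j\le C$.

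Consequently $I_tg(x^*)\ge c\epsilon J\ge c\sqrt n$, while $I_tg=o(1)$ at the decoys. An unobserved decoy has $\mathrm{EI}_t\ge cn^{-\nu}$, and $\mathrm{EI}_t(x^*)\le e^{-c\gamma_t^2n}$. If the constant $C$ in the statement is large enough, a decoy is chosen at every step before time $n$. ∎

## D Proof of Theorem 3

We build clusters that alternate between two anchors. Each completed cluster hides the optimum for long enough that EI completes the next one.

**Construction.** Increasing $\alpha$ if necessary, assume $\alpha=\nu-2\theta>p$ with $0<\theta<D$. Inside $Q$, fix anchors $a_0,a_1$ on a line parallel to $e_1$, and a small closed ball $B^*$ displaced from the line in the direction $e_2$. Put $a_j=a_{j\bmod2}$.

Let $\delta_0$ be a constant much smaller than the distances between $a_0$, $a_1$ and $B^*$. Take $\delta_1$ small and set
$$\delta_{j+1}=\exp(-\delta_j^{-\theta/2}),\qquad j\ge1 .$$
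Below, $o(1)$ refers to $\delta_1\to0$ and is uniform in $j$. In particular, $\delta_j^c\delta_{j-1}^{-C}=o(1)$ for all fixed $c,C>0$.

Cluster $j$ consists of $p$ points on the segment $\Sigma_j=a_j+[0,\delta_j]e_1$, followed by
$$z_j=a_j+c_*\delta_je_1+\delta_j^{\nu+\theta}e_2 .$$
Its *nodes* are $a_j$ and those $p$ points. They will be $c_1\delta_j$-separated, where $c_1$ and $c_*<c_1/2$ depend only on $p$. The nodes of cluster 1 are equally spaced, and later nodes are chosen in Step 2.

The domain $\mathcal X$ consists of the anchors, all clusters and $B^*$, and is compact. The initial design is the anchors and cluster 1. Let $f$ be a positive bump supported in $B^*$ with $\|f\|\le R$.

Let $g=\sum_jg_j$, where $g_j$ is a bump of height $\delta_j^\alpha$ and radius $c_*\delta_j/2$ at $z_j$. Then $g\in C^\alpha$, and on $\mathcal X$ it is nonzero only at the points $z_j$. The partial sums $g_{<j}=\sum_{l<j}g_l$ satisfy $\|g_{<j}\|\le C\delta_{j-1}^{-2\theta}$.

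We show by induction that the clusters are queried in order. Let $j\ge2$ and $\delta=\delta_{j-1}$. Suppose the design $S$ at time $t$ consists of the anchors, the clusters before $j$, and $i-1$ further points of $\Sigma_j$, where $1\le i\le p+1$. Then $f_t^*=0$, $\mu_t=\gamma_t(g-I_Sg)$ and $\|I_Sg\|\le C\delta^{-2\theta}$.

**Step 1: the effect of the previous cluster.** We claim that
$$I_Sg\ge c\delta^{-\theta}\ \text{ on }B^*,\qquad|I_Sg|\le o(\delta^{-\theta})\,s_S\ \text{ on }\Sigma_j. \tag{7}$$

Put $z=z_{j-1}$, $S'=S\setminus\{z\}$ and $b=\delta^{\nu+\theta}$, and let $z^0$ be the projection of $z$ onto the line. Let $y_l$ be the nodes of cluster $j-1$, and $\lambda_l$ their Lagrange coefficients at $z^0$, which are bounded. Define
$$w^0=k_{z^0}-\sum_l\lambda_lk_{y_l},\qquad w=w^0+k_z-k_{z^0}.$$
Taylor's formula and an atom give $c\delta^\nu\le s_{S'}(z)\le\|w\|\le C\delta^\nu$. Also $(k_z-k_{z^0})/b=v+o(1)$ in $\mathcal H$, where $v=\partial_2k_{a_{j-1}}$.

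As in (4), the derivatives of $w^0/b$ of order at most $p$ are $O(\delta^c)$. At distance at least $\delta_{j-2}$ from $a_{j-1}$, its derivatives of order at most $\bar r$ are $O(\delta^c\delta_{j-2}^{-C})$, with exponential decay at infinity. Use the cutoff $\chi_{\delta_{j-2}}(\cdot-a_{j-1})$ to replace $w^0/b$ near $a_{j-1}$ by its interpolating polynomial at the nodes, viewed as a function of the first coordinate. This polynomial has coefficients $O(\delta^c)$. The resulting function has RKHS norm $o(1)$ and equals $w^0/b$ on $E=S'\cup\Sigma_j\cup B^*$.

The function $v$ vanishes on the line, is at least $c$ on $B^*$, and satisfies $|v(z_l)|\le C\delta_l^{\nu+\theta}$. Its values at the points $z_l\in S'$ can be removed by multiples of the $g_l$, of total norm at most $C\sum_{l\ge1}\delta_l^\theta=o(1)$. Thus $w/b=v'+e$ on $E$, where $\|e\|=o(1)$, $v'=0$ on $S'\cup\Sigma_j$, and $v'\ge c$ on $B^*$.

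It follows that $U=(w-I_{S'}w)/b$ equals $v'+e-I_{S'}e$ on $E$. Hence $U\ge c$ on $B^*$ and $|U|\le o(1)s_{S'}$ on $\Sigma_j$. Since $\|U\|=s_{S'}(z)/b\asymp\delta^{-\theta}$, the variance update in (6) gives $s_S\ge s_{S'}/2$ on $\Sigma_j$. Finally,
$$I_Sg=I_Sg_{<j-1}+MU,\qquad M=\frac{\delta^\alpha}{b\|U\|^2}\asymp\delta^{-\theta}.$$
On $\Sigma_j\cup B^*$ we have $g_{<j-1}=0$, so there $|I_Sg_{<j-1}|\le\|g_{<j-1}\|s_S=o(\delta^{-\theta})s_S$. This proves (7).

**Step 2: choosing the nodes.** Suppose $i\le p$. Evaluate $\mathrm{EI}_t$ on $\Sigma_j$ with the prior value set to zero, which is the value $g$ will have at the chosen points. If $i=1$, choose the next node to maximize this function on $\Sigma_j$. If $i>1$, maximize it between $a_j$ and the first chosen node. We check that the nodes are separated, and that $z_j$ has smaller EI than the chosen node.

Let $\omega$ be the monic polynomial in the first coordinate whose roots are the $i$ current nodes. Apply Newton's remainder formula to $x\mapsto k_x$ and to $I_Sg$. On $\Sigma_j$, this gives
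$$s_S=|\omega|\big(b_0+O(\delta_j^c)\big),\qquad\mu_t=\omega\big(b_1+O(\delta_j^c)\big),$$
where
$$b_0=\|\partial_1^ik_{a_j}-I_S\partial_1^ik_{a_j}\|/i!,\qquad b_1=-\gamma_t\,\partial_1^i(I_Sg)(a_j)/i! .$$
We have $|b_1|\le\delta^{-C}$. Testing against $\omega\,\chi_\delta(\cdot-a_j)$, which vanishes on $S$, gives $b_0\ge\delta^C$.

The same expansions hold at $z_j$. Indeed, $|\omega(z_j)|\ge c\delta_j^p$, while the lift and the value $g(z_j)$ contribute $O(\delta_j^\alpha)$, and $\alpha>p$. The bound on $(\log\Psi)'$ now yields
$$\mathrm{EI}_t=(1+o(1))\,|\omega|\,b_0\,\Psi\big(\operatorname{sign}(\omega)\,b_1/b_0\big)\quad\text{on }\Sigma_j\cup\{z_j\}. \tag{8}$$

By (8), the first chosen node is at least $\delta_j/2$ from $a_j$. Each later node lies in a gap between current nodes, and $|\omega|$ there is at least half its value at the midpoint of that gap. If the current nodes are $c'\delta_j$-separated, the new one is therefore at least $\frac12(c'/2)^i\delta_j$ from all of them. This determines a separation constant $c_1$ depending only on $p$.

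Choose $c_*<\frac12(c_1/2)^p$. Then $\omega(z_j)$ has the same sign as $\omega$ at the midpoint of the first gap, and less than half its modulus. For $i=1$, use the midpoint of $\Sigma_j$. By (8), $z_j$ has smaller EI than the chosen node.

**Step 3: comparing with the rest of the domain.** We have $t\le2+(p+1)j$ and $\delta\le\delta_1^{j-1}$, so $\gamma_t\ge\delta^{\theta/2}$ when $\delta_1$ is small. Put $H=\gamma_t\delta^{-\theta}$. Then $\delta^{-\theta}\le H^2\le\delta^{-2\theta}$, and hence
$$\log(1/\delta_j)=o(H^2),\qquad H^2=o\big(\log(1/\delta_{j+1})\big).$$

Observed points have zero EI. On $B^*$, (7) gives $\mathrm{EI}_t\le e^{-cH^2}$. Every point of a later cluster lies within $2\delta_{j+1}$ of an anchor, however its nodes are eventually chosen. As $x\mapsto k_x$ is Lipschitz, such a point has
$$\mathrm{EI}_t\le C\delta_{j+1}\delta^{-2\theta}\le e^{-cH^2}.$$

If $i\le p$, the interval searched in Step 2 contains a point at distance at least $c\delta_j$ from $S$. By (7), the chosen node has
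$$\mathrm{EI}_t\ge c\delta_j^\nu\,\Psi(-o(H))=e^{-o(H^2)}.$$
It beats $z_j$ by Step 2. The remaining nodes of cluster $j$ will lie in the interval just searched, so it is at least as good as each of them.

If $i=p+1$, then $s_S(z_j)\le C\delta_j^\nu$ as in Step 1. Since $g_{<j}(z_j)=0$,
$$|I_Sg(z_j)|\le\|g_{<j}\|\,s_S(z_j)\le C\delta^{-2\theta}\delta_j^\nu=o(\delta_j^\alpha).$$
Thus $\mathrm{EI}_t(z_j)\ge\mu_t(z_j)\ge\gamma_t\delta_j^\alpha/2=e^{-o(H^2)}$.

In both cases, the next point of cluster $j$ maximizes EI over $\mathcal X$. With ties broken by order of construction, the run never enters $B^*$, and $L_n=\max f>0$ for all $n\ge N_0$. ∎

**Remark.** This prior has the form used by DynMeanBO. Choose a reference probability measure on $\mathcal X$ with an atom at each point outside $B^*$, and normalize $\pi=(1+g)/A$. Then $g=A\pi-1$. Independent draws from $\pi$ produce the initial design above with positive probability, so the expected loss under that initialization also stays bounded away from zero.
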